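\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\vx}{\vec{x}}
\newcommand{\vy}{\vec{y}}
\newcommand{\va}{\vec{a}}
\newcommand{\vf}{\vec{f}}
\newcommand{\mWhile}[2]{\mathbf{while}\ #1\ \mathbf{do}\ #2}
\newcommand{\mat}[1]{\left(\begin{smallmatrix}#1\end{smallmatrix}\right)}
\newcommand{\ntprob}[3]{\left\| #1 \mid #2 \mid #3 \right\|_{\va}}
\newcommand{\leadstont}{\leadsto_{\mathit{nt}}}
\newcommand{\settled}{\mathit{settled}}
\newcommand{\univ}{\mathit{univ}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
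\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Universal Certificates of Non-Termination for C-Finite Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The calculus of Frohn and Fuhs builds certificates of non-termination for integer loops clause by clause.
It is sound, but it comes with no completeness guarantee.
We add one technique and obtain such a guarantee for all C-finite loops, which include the affine loops with arbitrary eigenvalues and arbitrary polynomial guards.
The calculus then computes a \emph{universal} certificate: a single quantifier-free polynomial recurrent set that is entered by every run that enters any o-minimal recurrent set over the reals.
Integer runs enter it after a number of steps that is polynomial in the initial values.
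For closed guards, it also captures every inductive o-minimal certificate of eventual non-termination that is valid over the reals.
This solves a problem of Frohn and Fuhs for such certificates, and we show that the unrestricted problem has no solution in polynomial arithmetic.
For affine loops with convex guards, the universal certificate has an integer model exactly if the loop is non-terminating, and it captures all eventually non-terminating integer states except for a set of relative density zero.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A non-termination proof for a program usually has two parts.
First, one finds a loop and a formula that describes diverging states of this loop, a \emph{certificate of non-termination}.
Second, one shows that the program can reach a model of the certificate.
The second part can only succeed if the certificate is large enough.

Frohn and Fuhs \cite{FF} derive certificates with a calculus that processes the guard piece by piece, possibly with a different technique for each piece.
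Their main theorem on non-termination states that the calculus is sound.
It does not say when a derivation exists or which infinite runs the result accounts for.
Decision procedures for termination \cite{FG19,HOW} are complete for their classes of loops, but they work with states that diverge only \emph{eventually}, after the guard has been ignored for some number of iterations.
Frohn and Fuhs leave open how to turn a formula for infinitely many such states into a certificate of non-termination \cite[Sect.~8.2]{FF}.

In this paper, we strengthen their soundness theorem to a completeness theorem.
We say that a formula \emph{captures} a state if the run from this state reaches a model of the formula.
This is what the second part of a non-termination proof needs, since a program that reaches a captured diverging state also reaches the certificate.
We consider \emph{C-finite} loops, where the polynomials of the guard satisfy linear recurrences.
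This class contains all affine loops and all triangular weakly non-linear (twn) loops with polynomial guards.
With one new technique, the calculus computes for each such loop a quantifier-free polynomial recurrent set $\psi$ with the following properties.
\begin{itemize}
\item It is \emph{universal}: it captures every state that is captured by any recurrent set over the reals that is definable in an o-minimal expansion of the real exponential field.
The captured states have a computable polynomial description, and an integer state among them reaches $\psi$ in a number of steps that is polynomial in its norm (Theorem~\ref{thm:main}).
\item If the guard is closed, then $\psi$ captures every inductive set of eventually diverging real states that is definable in this sense.
For twn loops, and for affine loops whose eigenvalues have real powers, $\psi$ captures all eventually diverging states (Theorem~\ref{thm:main}).
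\item If the update is affine and the guard is convex, then $\psi$ has an integer model iff the loop is non-terminating.
In that case, the proportion of eventually diverging integer states in $[-R,R]^d$ that $\psi$ captures tends to $1$ (Theorem~\ref{thm:convex}).
\end{itemize}
We also prove two limits.
There is a certificate of eventual non-termination for an affine loop that no polynomial certificate of non-termination captures (Theorem~\ref{thm:cone}), and there is a triangular quadratic loop without any universal certificate (Theorem~\ref{thm:hyp}).

The closest earlier results are due to Almagor, Chistikov, Ouaknine, and Worrell \cite{ACOW} and to Karimov \cite{Kar}, and we build on their analysis of linear maps.
They construct an invariant for a \emph{given} initial state or initial set.
Our formula depends on the loop alone and serves all initial states at once.

After the preliminaries in Section~\ref{sec:prelim}, Section~\ref{sec:existing} recalls the calculus.
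Section~\ref{sec:linear} treats invertible linear maps, and Section~\ref{sec:calculus} lifts the construction to C-finite loops.
Section~\ref{sec:convex} deals with convex guards and Section~\ref{sec:limits} with the two limits.
We discuss related work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}.

\section{Preliminaries}
\label{sec:prelim}

A \emph{polynomial formula} is a Boolean combination of atoms $p>0$ with $p \in \QQ[\vx]$, where $\vx=(x_1,\ldots,x_d)$.
We identify it with the set of its \emph{real} models.
By Tarski's theorem, every first-order formula over the real field with algebraic constants can effectively be turned into a polynomial formula.
A loop $\TT=\langle\phi,\va\rangle$ has the form
\[
  \mWhile{\phi}{\vx\leftarrow\va}
\]
where the guard $\phi$ is a polynomial formula and the update $\va\in\QQ[\vx]^d$ maps $\ZZ^d$ to $\ZZ^d$.
The guard is \emph{closed} if it is built from inequations $p\geq0$ with $\land$ and $\lor$.
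Every guard has the same integer models as a closed one: push negations inwards, clear denominators, and replace $p>0$ by $p-1\geq0$.

A \emph{state} is a point $\vx\in\RR^d$, and its \emph{run} is the sequence $(\va^n(\vx))_{n\in\NN}$.
The state is a \emph{witness} if $\phi(\va^n(\vx))$ holds for all $n$, and an \emph{eventual witness} if this holds for all large $n$.
The loop is \emph{non-terminating} if it has an integer witness.
A formula is a \emph{certificate of (eventual) non-termination} if it has an integer model and all its integer models are (eventual) witnesses.

A set $S\subseteq\RR^d$ is \emph{inductive} if $\va(S)\subseteq S$, and \emph{recurrent} if moreover $S\subseteq\phi$.
It is \emph{$\ZZ$-recurrent} if $S\cap\ZZ^d$ is recurrent.
It \emph{captures} a state if the run of this state meets $S$, and it captures a set if it captures all its elements.

\begin{definition}[C-Finite Loop]
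A loop $\langle\phi,\va\rangle$ is \emph{C-finite} if the polynomials $p\circ\va^n$, where $p$ occurs in $\phi$ and $n\in\NN$, span a vector space of finite dimension.
\end{definition}

If the degrees of the iterates $\va^n$ are bounded, then this holds for every guard.
Examples are \emph{affine} updates $A\vx+\vec b$ and \emph{twn} updates \cite{FHG}, where $a_i=c_ix_i+p_i(x_1,\ldots,x_{i-1})$ with constants $c_i$.

A set is \emph{tame} if it is definable, with parameters, in some o-minimal expansion of $(\RR,<,+,\cdot,\exp)$.
By Wilkie's theorem \cite{Wil}, this covers all first-order formulas with polynomials, division, and exponentiation with positive bases.
We use the following facts about such an expansion \cite[Ch.~3, 4, 6]{vdD}.
\begin{itemize}
\item[(O1)] A definable subset of $\RR$ that is unbounded above contains a ray.
Definable families of non-empty sets have definable choice functions.
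A bounded definable curve converges for $t\to\infty$.
\item[(O2)] A definable subset of a definable $k$-dimensional manifold has dimension $k$ iff it has non-empty interior.
In a definable family, the parameters whose fibers have a given dimension form a definable set.
If all fibers of a definable set over $\RR$ have dimension less than $k$, then the set has dimension at most $k$.
If $\Sigma\neq\emptyset$ is definable, then $\dim(\overline\Sigma\setminus\Sigma)<\dim\Sigma$.
\end{itemize}

\begin{definition}[Universal Certificate]
A state is \emph{certifiable} for $\TT$ if it is captured by some tame recurrent set.
A \emph{universal certificate} for $\TT$ is a recurrent polynomial formula that captures all certifiable states.
\end{definition}

Polynomial formulas are tame, so a universal certificate captures exactly the certifiable states.
It is a certificate of non-termination unless no integer state is certifiable.

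\section{Existing Non-Termination Techniques}
\label{sec:existing}

We recall the calculus from \cite[Sect.~7]{FF}.
Guards are in conjunctive normal form and are regarded as sets of clauses.
A \emph{non-termination problem} $\ntprob{\psi}{\check\phi}{\hat\phi}$ consists of a partial result $\psi$, the processed clauses $\check\phi$, and the remaining clauses $\hat\phi$.
A \emph{conditional non-termination technique} is a partial function $\mathit{nt}$ such that every integer witness of $\langle\check\phi,\va\rangle$ that satisfies the formula $\mathit{nt}(\langle\chi,\va\rangle,\check\phi)$ is a witness of $\langle\chi,\va\rangle$.
The only rule is
\[
  \frac{\emptyset\neq\chi\subseteq\hat\phi \qquad \mathit{nt}(\langle\chi,\va\rangle,\check\phi)=\psi_2}
  {\ntprob{\psi_1}{\check\phi}{\hat\phi}\leadstont\ntprob{\psi_1\land\psi_2}{\check\phi\cup\chi}{\hat\phi\setminus\chi}}.
\]

\begin{theorem}[Correctness of $\leadstont$ \cite{FF}]
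\label{thm:ff}
If $\ntprob{\top}{\top}{\phi}\leadstont^*\ntprob{\psi}{\phi}{\top}$ and $\psi$ has an integer model, then $\psi$ is a certificate of non-termination for $\langle\phi,\va\rangle$.
\end{theorem}

Frohn and Fuhs supply three techniques.
For an inequation $e>0$, \emph{Monotonic Increase} returns $e>0$, and \emph{Eventual Increase} returns $0<e\leq e\circ\va$, each after an invariance check.
\emph{Fixpoints} returns $e>0$ together with equations which force the variables that influence $e$ to stay constant.
Every complete derivation with these techniques yields a $\ZZ$-recurrent formula \cite[Sect.~8.2]{FF}, and this formula is linear if the loop is linear.

Hence they cannot handle the loop
\begin{equation}
  \label{spiral}\tag{\ensuremath{\TT_{\mathit{spiral}}}}
  \mWhile{x_3-x_1>0}{\mat{x_1\\x_2\\x_3}\leftarrow\mat{3x_1-4x_2+1\\4x_1+3x_2\\5x_3}},
\end{equation}
as the next lemma shows.
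Throughout the paper, let $\gamma=(3+4i)/5$.
This number has modulus $1$.
It is not an algebraic integer and thus not a root of unity.
In the coordinates $w=(10x_1+1)+i(10x_2-2)$ and $z=10x_3$, the update is $(w,z)\mapsto(5\gamma w,5z)$ and the guard is $\re w<z+1$.
So $|w|\leq z$ is recurrent, and it contains the integer state $(0,0,1)$.

\begin{lemma}[Linear Arithmetic Does Not Suffice]
\label{lem:spiral}
No non-empty recurrent set $S\subseteq\ZZ^3$ of \ref{spiral} is definable in Presburger arithmetic.
\end{lemma}
\begin{proof}
Such a set is semilinear \cite{GS}, so its closed convex hull is an inductive polyhedron.
Let $\Gamma$ be the recession cone of this polyhedron in the coordinates $(w,z)$.
It is polyhedral and invariant under $(w,z)\mapsto(\gamma w,z)$, and hence under all rotations of $w$.
It lies in $\re w\leq z$, and hence in $|w|\leq z$.

Take $(w,z)\in S$.
Then $w\neq0$, as $\re w$ is odd.
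Dividing the $n$-th state of its run by $5^n$ and passing to a subsequence with $\gamma^n\to1$ shows $(w,z)\in\Gamma$.
So the slice of $\Gamma$ at height $z$ is a disc of positive radius, which is not a polygon.
\end{proof}

\section{Universal Certificates for Linear Maps}
\label{sec:linear}

In this section, we fix an invertible matrix $B\in\QQ^{m\times m}$ and a polynomial formula $G\subseteq\RR^m$.
We apply the notions of Section~\ref{sec:prelim} to the guard $G$ and the update $\vy\mapsto B\vy$, which need not preserve integers.
We split $B$ into a scaling and a rotation and treat the two in turn.

\subsection{Non-Termination via Iterated Increase}

Let $P$ be a real algebraic matrix whose eigenvalues are positive reals, and let $p\in\QQ[\vy]$.
The map $q\mapsto q\circ P$ acts on the polynomials of degree at most $\deg p$, and its eigenvalues are products of eigenvalues of $P$.
By the Cayley--Hamilton theorem, we can compute algebraic numbers $0<\mu_0\leq\cdots\leq\mu_{r-1}$ such that the chain
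\[
  e_0=p,\qquad e_{j+1}=e_j\circ P-\mu_je_j
\]
ends with $e_r=0$.
The ascending order of the $\mu_j$ is essential.
We define
\[
  \settled(p)\ =\ \Big(e_0>0\land\bigwedge_{j<r}e_j\geq0\Big)\lor\Big(e_0<0\land\bigwedge_{j<r}e_j\leq0\Big)\lor\bigwedge_{j<r}e_j=0.
\]
For $r=2$ and $\mu_0=1$, the first disjunct is the formula of \emph{Eventual Increase}.

\begin{lemma}[Iterated Increase]
\label{lem:chain}
\leavevmode
\begin{enumerate}
\item[(a)] If $\settled(p)$ holds at $\vy$, then it holds at $P\vy$, and $p(P\vy)$ has the same sign as $p(\vy)$.
\item[(b)] There is a constant $c$ with the following property.
If $s$ is the largest index with $e_s(\vy)\neq0$ and $n\geq c\cdot\max_i|e_i(\vy)/e_s(\vy)|$, then $\settled(p)$ holds at $P^n\vy$, and $p(P^n\vy)$ has the sign of $e_s(\vy)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vector $\vec e=(e_0,\ldots,e_{r-1})$ satisfies $\vec e\circ P=M\vec e$, where $M_{j,j}=\mu_j$, $M_{j,j+1}=1$, and all other entries are $0$.
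As $M$ is non-negative with a positive diagonal, each disjunct of $\settled(p)$ is preserved.
This proves (a).

For $j\leq i$ we have
\[
  \sum_{n\geq0}(M^n)_{j,i}\,X^n=\frac{X^{i-j}}{(1-\mu_jX)\cdots(1-\mu_iX)}.
\]
So $(M^n)_{j,i}$ is positive for $n\geq r$ and grows like $\Theta(n^{k-1}\mu_i^n)$, where $k$ counts the occurrences of $\mu_i$ among $\mu_j,\ldots,\mu_i$.
Replacing $i$ by a larger index either increases the base, or it keeps the base and increases $k$.
Hence there is a $c_0$ with $(M^n)_{j,i}\leq\frac{c_0}{n}(M^n)_{j,s}$ for all $n\geq r$ and $j\leq i<s<r$.
Let $c=r(c_0+1)$, and let $s$ and $n$ be as in (b).
In
\[
  e_j(P^n\vy)=\sum_{i=j}^{s}(M^n)_{j,i}\,e_i(\vy),
\]
the last addend then outweighs all the others together.
So $e_j(P^n\vy)$ has the sign of $e_s(\vy)$ for $j\leq s$, and it is $0$ for $j>s$.
\end{proof}

If all $e_j(\vy)$ vanish, then $\settled(p)$ already holds at $\vy$.
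So every run of $P$ eventually satisfies $\settled(p)$.

\begin{example}
Consider the loop
\[
  \mWhile{x_3>0}{\mat{x_1\\x_2\\x_3}\leftarrow\mat{x_1+1\\x_2+x_1\\x_3+x_2}},
\]
which becomes linear after adding a constant coordinate.
With all $\mu_j=1$, the chain of $x_3$ is $x_3,x_2,x_1,1,0$.
The conjunction of the guard and $\settled(x_3)$ is $x_3>0\land x_2\geq0\land x_1\geq0$.
It is recurrent and captures every state.
\end{example}

\subsection{Non-Termination via Rotation}
\label{sec:rotation}

We use the decomposition from \cite{ACOW,Kar}.
Let $C$ be the matrix that acts as multiplication by $\lambda/|\lambda|$ on the generalized eigenspace of each eigenvalue $\lambda$ of $B$.
By Hermite interpolation at the eigenvalues and at $1$, we have
\begin{equation}
  \label{eq:q}
  C=q(B)\quad\text{for a real polynomial $q$ with } q(1)=1.
\end{equation}
Let $P=C^{-1}B$.
Then $C$ and $P$ are commuting real algebraic matrices, and the eigenvalues of $P$ are the numbers $|\lambda|>0$.
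The entries of $P^t=\exp(t\log P)$ are linear combinations of functions $t^j|\lambda|^t$, so $t\mapsto P^t$ is definable in the real exponential field.

The closure $\Tor$ of $\{C^n\mid n\in\NN\}$ is a compact abelian Lie group whose elements commute with $P$.
It is a computable semialgebraic set, and each of its elements is the limit of a subsequence of $(C^n)_{n\in\NN}$ \cite[Lemma~6]{Kar}.
By inversion, the latter also holds for $(C^{-n})_{n\in\NN}$.

Compute a polynomial formula for
\[
  H=\{\vy\mid\forall\tau\in\Tor.\ \tau\vy\in G\}.
\]
Note that $\Tor H=H\subseteq G$.
With $p$ ranging over the polynomials of this formula, define
\[
  K=H\land\bigwedge_p\settled(p),\qquad
  U=\Tor K,\qquad
  W=\{\vy\mid P^n\vy\in H\text{ for all large }n\in\NN\}.
\]

\begin{lemma}[Properties of $U$]
\label{lem:U}
The sets $U$ and $W$ are computable polynomial formulas.
The set $U$ is recurrent and captures exactly the states in $W$.
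For each $\vf\in\QQ[\vx]^m$ there is a constant $c$ such that $B^n\vf(\vx)\in U$ whenever $\vx\in\ZZ^d$, $\vf(\vx)\in W$, and $n\geq(2+\|\vx\|)^c$.
\end{lemma}
\begin{proof}
The set $U$ is first-order definable with algebraic constants.
By Lemma~\ref{lem:chain}, we obtain $W$ from $H$ by replacing each atom $p>0$ with $\bigvee_s(e_s>0\land\bigwedge_{j>s}e_j=0)$, where the $e_j$ form the chain of $p$.

By Lemma~\ref{lem:chain}(a), applying $P$ to a state in $K$ changes the sign of no polynomial of $H$, and $PK\subseteq K$.
Hence $BU=\Tor PK\subseteq U\subseteq H\subseteq G$.

If $\vy\in W$, then Lemma~\ref{lem:chain} yields $P^n\vy\in K$ for all large $n$, and so $B^n\vy=C^nP^n\vy\in U$.
Conversely, let $B^n\vy=\tau\vy\,'$ with $\tau\in\Tor$ and $\vy\,'\in K$.
Then $P^{n+j}\vy=C^{-n}\tau P^j\vy\,'\in H$ for all $j\in\NN$, so $\vy\in W$.

For the last claim, note that the coefficients of all $e_j\circ\vf$ lie in one number field.
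So for $\vx\in\ZZ^d$, a fixed positive integer multiple of $e_j(\vf(\vx))$ is an algebraic integer whose conjugates are bounded by a polynomial in $\|\vx\|$.
If it is non-zero, then the product of its conjugates has modulus at least $1$.
Thus $1/|e_j(\vf(\vx))|$ is polynomially bounded, too, and so are the thresholds in Lemma~\ref{lem:chain}(b).
Beyond these thresholds, all polynomials of $H$ are settled and have their final signs.
So $\vf(\vx)\in W$ implies $P^n\vf(\vx)\in K$.
\end{proof}

\subsection{Universality}

We now show that $W$ contains every state that we could hope to capture.
Both criteria for membership in $W$ rest on the following observation.

\begin{lemma}[Sweeping]
\label{lem:sweep}
Let $(F_t)_{t\in\RR}$ be a tame family of subsets of $\Tor$ with $F_n\neq\emptyset$ for infinitely many $n\in\NN$.
Then $\bigcup_{n\geq n_0}C^{-n}F_n$ is dense in $\Tor$ for every $n_0\in\NN$.
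\end{lemma}
\begin{proof}
By (O1), we can choose $\tau(t)\in F_t$ definably for all large $t$, and $\tau(t)$ converges to some $\tau_\infty\in\Tor$.
Given $\sigma\in\Tor$, take a subsequence with $C^{-n}\to\sigma\tau_\infty^{-1}$.
Along this subsequence, $C^{-n}\tau(n)\to\sigma$.
\end{proof}

The next lemma is the trajectory cone theorem of Almagor et al.\ \cite{ACOW}.
We need it for arbitrary real states and include a short proof.

\begin{lemma}[Trajectory Cones \cite{ACOW}]
\label{lem:cones}
If $S$ is tame, $BS\subseteq S$, and $\vy\in S$, then $\Tor P^n\vy\subseteq S$ for all large $n\in\NN$.
In particular, every tame recurrent set is contained in $W$.
\end{lemma}
\begin{proof}
Let $S_t=\{\tau\in\Tor\mid\tau P^t\vy\in S\}$ and $F_t=\Tor\setminus S_t$.
Assume that $F_n\neq\emptyset$ for infinitely many $n$.
For natural numbers $n\geq j$, the inclusion $B^{n-j}S\subseteq S$ gives $C^{n-j}S_j\subseteq S_n$, and hence $C^{j}C^{-n}F_n\subseteq F_j$.
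By Lemma~\ref{lem:sweep}, each $F_j$ is dense.
So $\dim S_j<k$ for all $j\in\NN$, where $k=\dim\Tor$.

By (O1) and (O2), there is a $t_0>0$ with $\dim S_t<k$ for all real $t>t_0$.
Thus
\[
  \Sigma=\{(1/t,\tau)\mid t>t_0,\ \tau\in S_t\}
\]
has dimension at most $k$.
But $\Sigma$ contains $(1/n,C^n)$ for all natural numbers $n>t_0$.
So $\overline\Sigma\setminus\Sigma$ contains the $k$-dimensional set $\{0\}\times\Tor$, which contradicts (O2).
\end{proof}

The second criterion says that it suffices to know about small rotations of a state.

\begin{lemma}[Open Sets of Rotations]
\label{lem:patch}
Let $O\subseteq\Tor$ be non-empty and open in $\Tor$.
Each of the following conditions implies $\vy\in W$.
\begin{enumerate}
\item[(a)] There is an $n_0$ with $B^n\tau\vy\in G$ for all $\tau\in O$ and $n\geq n_0$.
\item[(b)] The set $G$ is closed and $\tau\vy$ is an eventual witness for all $\tau\in O$.
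\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $F_t=\{\tau\in\Tor\mid\tau P^t\vy\notin G\}$.
If $\vy\notin W$, then Lemma~\ref{lem:sweep} yields $\sigma\in O$ and $n\geq n_0$ with $C^n\sigma\in F_n$.
This means $B^n\sigma\vy\notin G$, a contradiction.

For (b), the sets $\{\tau\in\Tor\mid\forall n\geq n_0.\ B^n\tau\vy\in G\}$ with $n_0\in\NN$ are closed and cover $O$.
By Baire's theorem, one of them has non-empty interior, and (a) applies to this interior.
\end{proof}

\section{Completeness of the Calculus}
\label{sec:calculus}

Let $\langle\chi,\va\rangle$ be C-finite.
Choose a finite-dimensional space $V_0\subseteq\QQ[\vx]$ that contains $1$ and is closed under $q\mapsto q\circ\va$, such that each polynomial of $\chi$ is a polynomial in elements of $V_0$.
For example, one can compute the span of $1$ and all $p\circ\va^n$ by iterating until it stops growing.
If $\va$ is affine, one can also take the space of all affine functions.

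Let $D=\dim V_0$.
By Fitting's lemma, $q\mapsto q\circ\va$ is bijective on $V=\{q\circ\va^D\mid q\in V_0\}$.
Let $\vf=(f_1,\ldots,f_m)$ be a basis of $V$.
For each polynomial $p$ of $\chi$, we can write $p\circ\va^D$ as a polynomial in $\vf$.
So we obtain an invertible rational matrix $B$ and a polynomial formula $G$, with the same Boolean structure as $\chi$, such that
\begin{equation}
  \label{eq:lin}
  \vf(\va(\vx))=B\vf(\vx)\qquad\text{and}\qquad\chi(\va^D(\vx))\iff\vf(\vx)\in G
\end{equation}
for all $\vx\in\RR^d$.
We call $(D,\vf,B,G)$ a \emph{linearization} of $\langle\chi,\va\rangle$.

\begin{theorem}[Non-Termination via Linearization]
\label{thm:technique}
Let $(D,\vf,B,G)$ be a linearization of a C-finite loop $\langle\chi,\va\rangle$, and let $U$ and $W$ be as in Section~\ref{sec:rotation}.
Then
\[
  \univ(\chi)\ =\ \bigwedge_{j<D}\chi(\va^j(\vx))\ \land\ U(\vf(\vx))
\]
is a universal certificate for $\langle\chi,\va\rangle$, and $\vx$ is certifiable iff $\vf(\vx)\in W$.
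In particular, $(\langle\chi,\va\rangle,\check\phi)\mapsto\univ(\chi)$ is a conditional non-termination technique.
\end{theorem}
\begin{proof}
As $D\geq1$, the formula $\univ(\chi)$ implies $\chi$.
Assume that it holds at $\vx$.
Then $U\subseteq G$ yields $\chi(\va^D(\vx))$, and $BU\subseteq U$ yields $\vf(\va(\vx))\in U$.
So it holds at $\va(\vx)$, and hence it is recurrent.

If $B^n\vf(\vx)\in U$, then $\univ(\chi)$ holds at $\va^{n+D}(\vx)$ by \eqref{eq:lin}, because $U$ is recurrent.
Conversely, if $\univ(\chi)$ holds at $\va^n(\vx)$, then $B^n\vf(\vx)\in U$.
By Lemma~\ref{lem:U}, it follows that $\univ(\chi)$ captures $\vx$ iff $\vf(\vx)\in W$.

Let $S$ be a tame recurrent set of $\langle\chi,\va\rangle$.
Then $\vf(S)$ is tame, and \eqref{eq:lin} gives $B\vf(S)\subseteq\vf(S)\subseteq G$.
By Lemma~\ref{lem:cones}, we have $\vf(S)\subseteq W$.
So $\univ(\chi)$ captures $S$, and thus every state that $S$ captures.
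\end{proof}

We can now state the main result.
It holds no matter how the guard is split and in which order the pieces are processed, so no backtracking is needed.

\begin{theorem}[Completeness of $\leadstont$]
\label{thm:main}
Let $\TT=\langle\phi,\va\rangle$ be C-finite.
Every maximal derivation from $\ntprob{\top}{\top}{\phi}$ with the technique of Theorem~\ref{thm:technique} ends in a problem $\ntprob{\psi}{\phi}{\top}$, and the following holds.
\begin{enumerate}
\item[(a)] The formula $\psi$ is a universal certificate for $\TT$.
\item[(b)] One can compute a polynomial formula $\omega$ for the set of states that $\psi$ captures.
There is a constant $c$ such that $\psi(\va^n(\vx))$ holds for all $\vx\in\omega\cap\ZZ^d$ and $n\geq(2+\|\vx\|)^c$.
\item[(c)] If $\phi$ is closed, then $\psi$ captures every tame inductive set of eventual witnesses.
Hence $\omega$ is the greatest such set.
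\item[(d)] If $\va$ is twn, or if $\va=A\vx+\vec b$ and every eigenvalue $\lambda$ of $A$ satisfies $\lambda^k\in\RR$ for some $k\geq1$, then $\psi$ captures every eventual witness.
\end{enumerate}
\end{theorem}
\begin{proof}
For each set $\chi$ of clauses of $\phi$, the loop $\langle\chi,\va\rangle$ is C-finite.
So the rule applies as long as clauses remain, and we get $\psi=\bigwedge_i\univ(\chi_i)$ for a partition of $\phi$ into sets $\chi_i$.
This formula is inductive and implies $\phi$.

A recurrent set of $\TT$ is recurrent for each $\langle\chi_i,\va\rangle$.
So a state that is certifiable for $\TT$ is certifiable for each $\langle\chi_i,\va\rangle$.
If a state is certifiable for each $\langle\chi_i,\va\rangle$, then its run enters each $\univ(\chi_i)$ and stays there, so $\psi$ captures it.
Finally, a state captured by $\psi$ is certifiable for $\TT$.
This proves (a).
It also shows that we can take $\omega=\bigwedge_iW_i(\vf_i(\vx))$, where $W_i$ and $\vf_i$ belong to the linearization of $\langle\chi_i,\va\rangle$.
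The bound in (b) follows from Lemma~\ref{lem:U}, since a run satisfies $\univ(\chi_i)$ a constant number of steps after its image enters $U_i$.

For (c) and (d), take a linearization $(D,\vf,B,G)$ of $\TT$ itself.
By (a) and Theorem~\ref{thm:technique}, $\psi$ captures $\vx$ iff $\vf(\vx)\in W$.
By \eqref{eq:lin}, $\vx$ is an eventual witness iff $\vf(\vx)$ is an eventual witness for $B$ and $G$.

In (c), the set $G$ is closed.
Let $S$ be a tame inductive set of eventual witnesses and let $\vx\in S$.
Applying Lemma~\ref{lem:cones} to $\vf(S)$ gives an $n$ with $\Tor P^n\vf(\vx)\subseteq\vf(S)$.
So $\Tor P^n\vf(\vx)$ consists of eventual witnesses.
Lemma~\ref{lem:patch}(b) yields $P^n\vf(\vx)\in W$, and hence $\vf(\vx)\in W$.
The set $\omega$ is itself tame and inductive, and it consists of eventual witnesses.

In (d), we first show that $\Tor$ is finite.
If $\va$ is affine, we let $V_0$ consist of the affine functions.
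Then each eigenvalue of $B$ is $1$ or an eigenvalue of $A$.
If $\va$ is twn, then composition with $\va$ maps each monomial to a rational multiple of itself plus smaller monomials, in the lexicographic order with $x_d>\cdots>x_1$.
Comparing leading monomials shows that all eigenvalues of $B$ are rational.
In both cases, $C$ has finite order.
So the identity forms an open subset of $\Tor$, and Lemma~\ref{lem:patch}(a) applies to every eventual witness.
\end{proof}

Parts (c) and (d) provide the transformation that Frohn and Fuhs ask for.
Let $\xi$ be a certificate of eventual non-termination.
Under the assumptions of (d), which cover the loops of \cite{FG19}, it may be arbitrary.
Under the assumption of (c), let it be tame and inductive, and let all its real models be eventual witnesses.
Then $\psi$ is a certificate of non-termination, and every integer model $\vx$ of $\xi$ satisfies $\psi$ after $\lceil(2+\|\vx\|)^c\rceil$ applications of the update.
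Neither $\psi$ nor $c$ depends on $\xi$.

\begin{example}
For \ref{spiral}, we use the coordinates $(w,z)$ and suppress the constant coordinate.
Then $P$ is multiplication by $5$, and $\Tor$ consists of all rotations of $w$.
So $H$ is $|w|<z+1$ and $W$ is $|w|\leq z$.
The calculus finds a certificate that captures exactly the models of
\[
  (10x_1+1)^2+(10x_2-2)^2\leq100x_3^2\ \land\ x_3\geq0.
\]
Now add the clause $x_4>0$ and the update $x_4\leftarrow x_4^2+x_3-x_1$.
The new loop is not C-finite.
Still, Theorem~\ref{thm:technique} applies to the clause $x_3-x_1>0$.
Once this clause is part of $\check\phi$, \emph{Monotonic Increase} applies to $x_4>0$, and we obtain the certificate $\univ(x_3-x_1>0)\land x_4>0$.
\end{example}

\section{Affine Loops with Convex Guards}
\label{sec:convex}

Theorem~\ref{thm:main}(a) compares $\psi$ with other recurrent sets.
For convex guards, we can compare it with the set $E$ of all integer eventual witnesses, without any assumption on the eigenvalues.
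In this section, let $\va=A\vx+\vec b$, and let $\phi$ define a convex subset of $\RR^d$.
For instance, $\phi$ may be a conjunction of linear inequations.

The plan is to show that interior points of $\conv E$ are certifiable and that few integer points lie on the boundary.
The latter fails for thin sets, so we will cut $E$ into slices first.

\begin{lemma}[Interior Points]
\label{lem:interior}
Let $X$ be an affine subspace with $\va^L(X)\subseteq X$ for some $L\geq1$.
Every interior point $\vx$ of $\conv(E\cap X)$, relative to $X$, is certifiable.
\end{lemma}
\begin{proof}
There are finitely many points of $E\cap X$ whose convex hull $\Pi$ is a neighborhood of $\vx$ in $X$.
Since $\phi$ is convex and $\va$ is affine, there is an $n_0$ with $\va^n(\Pi)\subseteq\phi$ for all $n\geq n_0$.
Take the linearization where $V_0$ consists of the affine functions.
Then $B^n\vf(\Pi)\subseteq G$ for $n\geq n_0$.
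As $\vf$ is affine, $\vf(\Pi)$ is a neighborhood of $\vf(\vx)$ in the affine space $\vf(X)$.

This space is invariant under $B^L$.
The matrix $C^L$ arises from $B^L$ in the same way as $C$ arises from $B$.
So by \eqref{eq:q}, it is an affine combination of powers of $B^L$, and it preserves $\vf(X)$.
Hence the closure of $\{C^{Ln}\mid n\in\NN\}$ preserves $\vf(X)$, too.
This closure is a closed subgroup of finite index in $\Tor$ and is therefore open.
So $\tau\vf(\vx)\in\vf(\Pi)$ for all $\tau\in\Tor$ near the identity, and Lemma~\ref{lem:patch}(a) gives $\vf(\vx)\in W$.
\end{proof}

We call $Z\subseteq\RR^k$ \emph{wide} if no non-zero linear function with integer coefficients is bounded on $Z$.
If an affine subspace $X$ is spanned by integer points, we identify $(X,X\cap\ZZ^d)$ with $(\RR^k,\ZZ^k)$ and speak of sets that are wide in $X$.
For $k=0$, the condition is vacuous.

\begin{lemma}[Slicing]
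\label{lem:slice}
There are $L\geq1$ and finitely many affine subspaces $X$ such that the sets $E\cap X$ partition $E$, and for each of them, $\va^L(X)\subseteq X$, $X=\aff(E\cap X)$, and $E\cap X$ is wide in $X$.
\end{lemma}
\begin{proof}
Choose $L$ such that $\lambda^L=1$ for all eigenvalues $\lambda$ of $A$ that are roots of unity.
Let $N=\ker A^d$.
Call an affine subspace $X$ \emph{stable} if $\va^L(X)\subseteq X$ and $X+N=X$.
We partition $E\cap X$ for every stable $X$ by induction on $\dim X$.
The lemma is the case $X=\RR^d$.

Let $E\cap X\neq\emptyset$.
This set is invariant under $\va^L$ and under translation by $N\cap\ZZ^d$, which spans $N$.
So its affine hull is stable, and we may assume $X=\aff(E\cap X)$.
If $E\cap X$ is wide in $X$, we are done.
Otherwise, some affine function $\ell$ with integer coefficients is bounded on $E\cap X$, but not constant on $X$.
By boundedness, the linear part of $\ell$ vanishes on $N$.

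Let $\vx\in E\cap X$ and $s_j=\ell(\va^{Lj}(\vx))$.
The eigenvalue $0$ does not contribute to $s_j$.
So $s_j=\sum_\nu q_\nu(j)\nu^j$ for all $j\geq0$, where the $q_\nu$ are polynomials and $\nu$ ranges over $1$ and the $L$-th powers of the non-zero eigenvalues of $A$.
A bounded linear recurrence sequence of integers is eventually periodic.
By uniqueness of the representation, only roots of unity $\nu$ occur, and their $q_\nu$ are constant.
By the choice of $L$, only $\nu=1$ occurs, so $s_1=s_0$.

Thus $\ell\circ\va^L=\ell$ holds on $E\cap X$, and hence on $X$.
It follows that the level sets of $\ell$ in $X$ are stable.
They have smaller dimension, and finitely many of them cover $E\cap X$.
\end{proof}

Next, we use Khinchine's flatness theorem (see \cite{KL}).
It provides a constant $c_k$ such that, for every compact convex set in $\RR^k$ with non-empty interior and without integer points, some non-zero integer linear function varies by at most $c_k$ on this set.

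\begin{lemma}[Boundary Points]
\label{lem:boundary}
Let $k\geq1$, and let $Z\subseteq\RR^k$ be convex and wide with non-empty interior.
Let $(Q_R)_R$ be an increasing family of bounded convex sets whose union is $\RR^k$.
Then $Z$ contains integer points, and the proportion of boundary points of $Z$ in $Z\cap\ZZ^k\cap Q_R$ tends to $0$.
\end{lemma}
\begin{proof}
Suppose that $Z$ has no integer point.
Exhaust its interior by an increasing sequence of compact convex sets that contain a fixed ball.
The flatness theorem gives a linear function for each of them, and the ball bounds the coefficients of these functions.
So one function occurs infinitely often.
It is bounded on $Z$, a contradiction.
Applying this to the sets $(Z-\vec r)/h$ shows that $Z$ meets every residue class $\vec r+h\ZZ^k$ with $\vec r\in\ZZ^k$ and $h\geq1$.

Fix an integer $J\geq1$, and let $\vec\delta_i$ be the $i$-th unit vector.
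For all $\vec r\in\{0,1\}^k$ and $1\leq i\leq k$, choose integer points $\vy_{\vec r},\vec z_{\vec r,i}\in Z$ with
\[
  \vy_{\vec r}\equiv\vec r\pmod 2,\qquad
  \vec z_{\vec r,i}\equiv\vy_{\vec r}+2J\vec\delta_i\pmod{4J}.
\]
The integer vectors $\vec u_{\vec r,i}=(\vec z_{\vec r,i}-\vy_{\vec r})/(2J)$ are congruent to $\vec\delta_i$ modulo $2$.
So for each $\vec r$, they form a basis of $\RR^k$.
Let $R$ be so large that $Q_R$ contains all chosen points, and let $Z_R=Z\cap\ZZ^k\cap Q_R$.

Let $Y_{\vec r,i}$ be the set of all $\vx\in Z_R$ with $\vx\equiv\vec r\pmod2$ that are endpoints of the interval $Z\cap(\vx+\RR\vec u_{\vec r,i})$.
By convexity, every boundary point in $Z_R$ lies in one of these $k2^k$ sets.
For $\vx\in Y_{\vec r,i}$ and $j\in\{0,\ldots,J\}$, the point
\[
  \tfrac12(\vx+\vy_{\vec r})+j\,\vec u_{\vec r,i}
\]
is integral.
It is the midpoint of $\vx$ and a point between $\vy_{\vec r}$ and $\vec z_{\vec r,i}$, so it lies in $Z_R$.
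It determines the line $\vx+\RR\vec u_{\vec r,i}$, which carries at most two endpoints.
So it arises from at most two pairs $(\vx,j)$, and $(J+1)\,|Y_{\vec r,i}|\leq2\,|Z_R|$.
Hence the proportion of boundary points is at most $k2^{k+1}/(J+1)$ for all large $R$, and $J$ was arbitrary.
\end{proof}

\begin{theorem}[Completeness for Convex Guards]
\label{thm:convex}
Let $\TT$ have an affine update and a convex guard, and let $\psi$ be the formula from Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] If $E\neq\emptyset$, then the proportion of states in $E\cap[-R,R]^d$ that $\psi$ captures tends to $1$ for $R\to\infty$.
\item[(b)] The loop $\TT$ is non-terminating iff $\psi$ has an integer model, and this is decidable.
\item[(c)] The formula $\psi$ captures every recurrent set $S\subseteq\ZZ^d$ that is definable in Presburger arithmetic.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), it suffices to consider each of the finitely many slices $E\cap X$ from Lemma~\ref{lem:slice}.
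Let $Z=\conv(E\cap X)$.
The eventual witnesses form a convex set, so the integer points of $Z$ are exactly those of $E\cap X$.
By Lemma~\ref{lem:interior}, $\psi$ captures all points that are interior to $Z$ relative to $X$.
If $X$ is a single point, this is all of $Z$.
Otherwise, we apply Lemma~\ref{lem:boundary} with $Q_R=X\cap[-R,R]^d$.

For (b), an integer model of $\psi$ is a witness.
Conversely, if $\TT$ is non-terminating, then $\psi$ captures an integer state by (a), and the run of this state contains an integer model of $\psi$.
Similarly, $\psi$ has an integer model iff $\omega$ has one.
In the linearization by affine functions, we have $\va^D=M\vf$ for some matrix $M$, and we can take $G=\{\vy\mid\phi(M\vy)\}$.
Then $G$, $H$, $W$, and $\omega=\vf^{\,-1}(W)$ are convex.
By a theorem of Khachiyan and Porkolab \cite{KP}, it is decidable whether a convex set given by a polynomial formula contains an integer point.

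For (c), $S$ is semilinear \cite{GS}.
So $\conv S$ is the convex hull of finitely many polyhedra, and it is semialgebraic by Carath\'eodory's theorem.
It is recurrent, since $\va$ is affine and $\phi$ is convex.
Hence $\psi$ captures it.
\end{proof}

So on affine loops with conjunctive linear guards, $\psi$ captures the integer models of every certificate that the three techniques from \cite{FF} can derive.
By Lemma~\ref{lem:spiral}, it also succeeds on a loop where they derive no certificate at all.

\section{Limits of Polynomial Certificates}
\label{sec:limits}

The two results of this section hold even if certificates only need to be valid over the integers.

\subsection{Eventual Witnesses That Cannot Be Captured}

Consider the homogeneous variant of \ref{spiral},
\begin{equation}
  \label{cone}\tag{\ensuremath{\TT_{\mathit{cone}}}}
  \mWhile{x_3-x_1>0}{\mat{x_1\\x_2\\x_3}\leftarrow\mat{3x_1-4x_2\\4x_1+3x_2\\5x_3}}.
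\end{equation}
We use the following consequence of Baker's theorem \cite{BW}: for every algebraic $\zeta$ with $|\zeta|=1$, there is a constant $c$ with $|\gamma^n-\zeta|\geq n^{-c}$ for all large $n$.

\begin{theorem}[No Transformation in General]
\label{thm:cone}
The formula $\xi=(x_1^2+x_2^2=x_3^2\land x_3>0)$ is an inductive set of eventual witnesses of \ref{cone}.
No polynomial formula that is a certificate of non-termination captures all integer models of $\xi$.
\end{theorem}
\begin{proof}
Write the models of $\xi$ as pairs $(\zeta,z)$ with $z=x_3>0$ and $\zeta=(x_1+ix_2)/x_3$ on the unit circle.
The update is $(\zeta,z)\mapsto(\gamma\zeta,5z)$ and the guard is $\zeta\neq1$.
So each run in $\xi$ violates the guard at most once.

Let $\eta$ be a polynomial certificate of non-termination, and consider the semialgebraic function
\[
  h(\zeta)=\sup\big(\{0\}\cup\{z>0\mid(\zeta,z)\in\eta\}\big)\in[0,\infty].
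\]
For $k\in\NN$ and integers $j\geq1$, the state $(\gamma^{-k},5^kj)$ is integral and violates the guard after $k$ steps.
So it is not in $\eta$, and (O1) gives $h(\gamma^{-k})<\infty$.
The points $\gamma^{-k}$ are dense in the circle.
Hence the semialgebraic set where $h=\infty$ is finite.

As $h$ is defined over $\QQ$, there is a finite non-empty set $F$ of algebraic points of the circle outside of which $h$ is finite and continuous.
By Puiseux expansion at these points, $h(\zeta)\leq c\cdot\dist(\zeta,F)^{-c'}$ for some constants $c,c'>0$ and all $\zeta\notin F$.
By Baker's theorem, $h(\gamma^n)$ is therefore bounded by a polynomial in $n$ for large $n$.
So there is an $n_0$ with $h(\gamma^n)<5^n$ for all $n\geq n_0$.
The run of the integer state $(\gamma^{n_0},5^{n_0})$ never meets $\eta$.
\end{proof}

Thus, closedness cannot be dropped from Theorem~\ref{thm:main}(c).
Replacing the guard by $x_3-x_1-1\geq0$ does not change the integer semantics.
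So it is not enough either that only the integer points of the inductive set are eventual witnesses.
Finally, the guard is convex, so the exceptional set in Theorem~\ref{thm:convex}(a) cannot be avoided by any polynomial certificate.

\subsection{Loops That Are Not C-Finite}

In a twn update, the coefficient of $x_i$ in $a_i$ is constant.
If it may depend on earlier variables, universal certificates need not exist.
Consider
\begin{equation}
  \label{hyp}\tag{\ensuremath{\TT_{\mathit{hyp}}}}
  \mWhile{u>0\land0\leq w\leq2u}{\mat{k\\t\\u\\w}\leftarrow\mat{k\\t+1\\(t+k)\,u\\t\,(2w-u)}}.
\end{equation}

\begin{theorem}[No Universal Certificate]
\label{thm:hyp}
No $\ZZ$-recurrent polynomial formula captures all certifiable integer states of \ref{hyp}.
\end{theorem}
\begin{proof}
Fix an integer value $k\geq1$ for the first variable, and let
\[
  r_k(t)=t(t+1)\cdots(t+k-1),\qquad g_k(t)=\sum_{j\geq0}2^{-j-1}r_k(t+j),\qquad\rho_k=g_k/r_k.
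\]
Then $g_k$ is a monic polynomial of degree $k$ with rational coefficients, and $g_k(t+1)=2g_k(t)-r_k(t)$.
It is positive at the roots $0,-1,\ldots,1-k$ of $r_k$, so $g_k$ and $r_k$ are coprime.
Since $r_k(t+1)=r_k(t)\,(t+k)/t$, we have
\[
  \rho_k(t+1)=\frac{t\,(2\rho_k(t)-1)}{t+k}.
\]
The update transforms $w/u$ in the same way.
So it multiplies $\Delta=w/u-\rho_k(t)$ by $2t/(t+k)$.

As $\rho_k(t)\to1$, there is a $t_k\geq2k$ with $0\leq\rho_k\leq2$ on $[t_k,\infty)$.
Consider the states with $u>0$ and $t\geq t_k$.
Those with $\Delta=0$ form a semialgebraic recurrent set $S_k$, which contains integer states.
Those with $\Delta\neq0$ are not witnesses, since $|\Delta|$ grows by a factor of at least $4/3$ in each step.

Suppose that a $\ZZ$-recurrent polynomial formula $\eta$ captures the integer states of all $S_k$.
Choose $k$ larger than the degrees of all polynomials of $\eta$.
There is an integer run $(k,t_n,u_n,w_n)_{n\in\NN}$ within $S_k\cap\eta$, where from now on $t_n=t_0+n$ denotes the value of $t$ after $n$ steps.
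The states $(k,t_n,u_n,w_n+1)$ are not witnesses, so they violate $\eta$.
Hence some polynomial of $\eta$ has different signs at these two states for infinitely many $n$.
Substituting the value of $k$ turns it into a non-zero polynomial $Q(t,u,w)$ with $Q(t_n,u_n,w_n+\theta_n)=0$ for these $n$ and suitable $\theta_n\in[0,1]$.

Let $e$ be the degree of $Q$ in $(u,w)$, and let $Q_e$ be the part of $Q$ that is homogeneous of degree $e$ in $(u,w)$.
Dividing by $u_n^e$ gives
\[
  Q_e(t_n,1,\rho_k(t_n))=O(t_n^k/u_n)
\]
for infinitely many $n$.
As $u_n\geq n!$, the rational function $Q_e(t,1,\rho_k(t))$ must be zero.
So $g_k/r_k$ is a root of the non-zero polynomial $Q_e(t,1,X)\in\QQ[t][X]$.
By the rational root theorem over $\QQ[t]$, its leading coefficient is divisible by $r_k$.
But this coefficient has degree less than $k$.
\end{proof}

\section{Related Work}
\label{sec:related}

The calculus for non-termination is due to Frohn and Fuhs \cite{FF}, who derived it from the acceleration calculus of Frohn \cite{F20}.
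Later work extends the approach to non-deterministic loops \cite{FG22}, and loop acceleration has recently been extended to arrays \cite{FG26}.
Our results concern only the non-termination calculus.

\subsection{Related Work on Invariants}

Almagor et al.\ \cite{ACOW} decide whether the orbit of a given state under a linear map can be separated from a semialgebraic set by an o-minimal invariant.
They also show that such an invariant can be chosen semialgebraic.
Karimov \cite{Kar} recasts the argument as a general decomposition method and treats given initial sets.
The decomposition $B=CP$, the group $\Tor$, and Lemma~\ref{lem:cones} come from these papers, and the computability of $W$ also follows from \cite[Lemma~11]{Kar}.

What we add is one recurrent set for all of $W$.
It cannot be obtained by asking for an invariant with the initial set $W$.
In general, $W$ contains states that violate the guard, and the time until a run from $W$ stays in the guard is unbounded.

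\subsection{Related Work on Proving Non-Termination}

Recurrent sets were introduced by Gupta et al.\ \cite{GHMRX}.
Iterated differences, as in Lemma~\ref{lem:chain}, appear in the work of Ben-Amram, Dom\'enech, and Genaim on multiphase ranking functions and monotonic recurrent sets \cite{BDG}.
The geometric non-termination arguments of Leike and Heizmann \cite{LH} use a similar bidiagonal structure to describe a single run.
They are complete for deterministic conjunctive linear loops over the reals with non-negative eigenvalues.

For triangular and twn loops, eventual witnesses are characterized by leading coefficients \cite{FG19,FHG}, and our formula for $W$ follows this idea.
Hark, Frohn, and Giesl \cite{HFG} bound the time until the guard of a twn loop stabilizes.
Theorem~\ref{thm:main}(b) gives a bound of this kind for the certifiable states of all C-finite loops.

Ouaknine, Sousa Pinto, and Worrell \cite{OSW} decide termination of diagonalizable affine integer loops with conjunctive linear guards, and Hosseini, Ouaknine, and Worrell \cite{HOW} remove the assumption of diagonalizability.
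So for such guards, decidability of termination is known.
We take from this line of work the use of \cite{KP} and the idea of finding interior integer points with the flatness theorem.
The contribution of Theorem~\ref{thm:convex} is that a single recurrent formula captures almost all eventual witnesses.

For non-deterministic linear constraint loops, termination was recently shown to be decidable over the reals \cite{KOW} and the rationals \cite{WT}, and undecidable over the integers \cite{Kar27}.
The certificates in \cite{KOW,WT} establish the existence of an infinite run, whereas we ask how many of the infinite runs one certificate can account for.

\section{Conclusion and Future Work}
\label{sec:conclusion}

With one additional technique, the non-termination calculus of Frohn and Fuhs computes a universal certificate for every C-finite loop.
For affine loops with convex guards, the calculus is thus complete over the integers.
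Certificates of eventual non-termination can be transformed into certificates of non-termination under the conditions of Theorem~\ref{thm:main}(c) and (d), but not into polynomial certificates in general.

We have not implemented the technique, and we make no claim about its efficiency.
When $B$ has only positive rational eigenvalues, it needs nothing beyond linear algebra.
In general, it uses quantifier elimination over $\Tor$, and cheaper constructions would be valuable.
Moreover, universality refers to recurrent sets over the reals.
We leave open for which loops one formula captures all polynomial formulas that are merely $\ZZ$-recurrent.

\begin{thebibliography}{99}
\small
\bibitem{ACOW} S.~Almagor, D.~Chistikov, J.~Ouaknine, J.~Worrell. O-minimal invariants for discrete-time dynamical systems. \emph{ACM Trans.\ Comput.\ Log.}\ 23(2), 2022. Conference version at ICALP 2018. arXiv:1802.09263.
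\bibitem{BW} A.~Baker, G.~W\"ustholz. Logarithmic forms and group varieties. \emph{J.\ Reine Angew.\ Math.}\ 442, 1993.
\bibitem{BDG} A.~M.~Ben-Amram, J.~J.~Dom\'enech, S.~Genaim. Multiphase-linear ranking functions and their relation to recurrent sets. SAS 2019.
\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{F20} F.~Frohn. A calculus for modular loop acceleration. TACAS 2020.
\bibitem{FF} F.~Frohn, C.~Fuhs. A calculus for modular loop acceleration and non-termination proofs. \emph{Int.\ J.\ Softw.\ Tools Technol.\ Transf.}\ 24:691--715, 2022. arXiv:2111.13952.
\bibitem{FG19} F.~Frohn, J.~Giesl. Termination of triangular integer loops is decidable. CAV 2019.
\bibitem{FG22} F.~Frohn, J.~Giesl. Proving non-termination and lower runtime bounds with LoAT (system description). IJCAR 2022.
\bibitem{FG26} F.~Frohn, J.~Giesl. Accelerating loops with arrays. arXiv:2605.19499.
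\bibitem{FHG} F.~Frohn, M.~Hark, J.~Giesl. Termination of polynomial loops. SAS 2020.
\bibitem{GS} S.~Ginsburg, E.~H.~Spanier. Semigroups, Presburger formulas, and languages. \emph{Pacific J.\ Math.}\ 16, 1966.
\bibitem{GHMRX} A.~Gupta, T.~A.~Henzinger, R.~Majumdar, A.~Rybalchenko, R.-G.~Xu. Proving non-termination. POPL 2008.
\bibitem{HFG} M.~Hark, F.~Frohn, J.~Giesl. Polynomial loops: beyond termination. LPAR 2020.
\bibitem{HOW} M.~Hosseini, J.~Ouaknine, J.~Worrell. Termination of linear loops over the integers. ICALP 2019.
\bibitem{KL} R.~Kannan, L.~Lov\'asz. Covering minima and lattice-point-free convex bodies. \emph{Ann.\ of Math.}\ 128, 1988.
\bibitem{Kar} T.~Karimov. Verification of linear dynamical systems via o-minimality of the real numbers. arXiv:2410.13053.
\bibitem{Kar27} T.~Karimov. Termination is undecidable for linear constraint loops over the integers. arXiv:2612.41275.
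\bibitem{KOW} T.~Karimov, J.~Ouaknine, J.~Worrell. Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770.
\bibitem{KP} L.~Khachiyan, L.~Porkolab. Integer optimization on convex semialgebraic sets. \emph{Discrete Comput.\ Geom.}\ 23, 2000.
\bibitem{LH} J.~Leike, M.~Heizmann. Geometric nontermination arguments. TACAS 2018.
\bibitem{OSW} J.~Ouaknine, J.~Sousa Pinto, J.~Worrell. On termination of integer linear loops. SODA 2015.
\bibitem{WT} X.~Wang, H.~Tan. The arithmetic of nontermination in linear constraint loops. arXiv:2612.23692.
\bibitem{Wil} A.~J.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J.\ Amer.\ Math.\ Soc.}\ 9, 1996.
\end{thebibliography}

\end{document}
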